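\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}_\nu}
\newcommand{\IGN}{\textnormal{\texttt{IGN}}}
\newcommand{\MBIGN}{\textnormal{\texttt{MB-IGN}}}

\title{A Short Proof of the Superlinear Convergence of\\ Incremental Gauss--Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Liu, Liu and Luo proved an explicit local superlinear rate for the Incremental Gauss--Newton method on nonlinear equations with H\"older continuous Jacobians.
We give a self-contained proof that obtains this rate from one least squares estimate, one short induction and the AM--GM inequality.
It replaces their recursively defined auxiliary sequence by an explicit formula, and it covers the single-component and mini-batch methods together.
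The proof also enlarges the region of convergence and does not need the equations themselves to be Lipschitz continuous.
\end{abstract}

\section{Introduction}

This paper concerns a system of $n$ nonlinear equations in $d\le n$ unknowns,
\begin{equation}\label{eq:prob}
f(x)=0,
\end{equation}
where $f:\R^d\to\R^n$ has a H\"older continuous Jacobian with exponent $\nu\in(0,1]$.

When $n$ is large, it is attractive to evaluate only a few equations per iteration.
The extended Kalman filter studied by Bertsekas~\cite{bertsekas} works in this way, and with suitable stepsizes it converges linearly under a gradient growth condition~\cite{gop}.
For strongly convex finite sums, incremental Newton and quasi-Newton methods converge superlinearly~\cite{rk,mer,lll}.
Zhou, Liu, Liu and Luo~\cite{zhou} obtained such a rate for problem~\eqref{eq:prob} with their Incremental Gauss--Newton (\IGN) method.
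Their main theorem bounds its errors by a sequence $\{r_t\}$ satisfying
\begin{equation}\label{eq:target}
r_{t+1}\le c^{(1+\nu)^{\lfloor t/n\rfloor-1}}r_t,
\qquad
c=1-\frac1n\left(1-\Big(\frac{1}{2(1+\nu)}\Big)^{1+\nu}\right).
\end{equation}
Their proof bounds each error by an average of powers of the previous $n$ errors.
It then extracts~\eqref{eq:target} from the resulting nonlinear recurrence through six lemmas.

We show that this recurrence can be avoided.
It suffices to bound all stored points by the bound available for the oldest one.
This leads to the two-term relation $\rho_{t+n}=q\rho_t^{1+\nu}$ with $q=1/(2(1+\nu))$, which has an explicit solution.
That solution satisfies~\eqref{eq:target} with $c$ replaced by the \emph{geometric} mean of the $n$ numbers $q^{1+\nu},1,\dots,1$.
Since $c$ is their \emph{arithmetic} mean, the rate follows.
We also perturb the Jacobian instead of its Gram matrix, which removes every estimate involving the Lipschitz constant of $f$.

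\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:ign} recalls the method and states the convergence results, and Section~\ref{sec:mb} applies them to mini-batches.
Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:concl} concludes.
The complete proof is in Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\sigma_{\min}$ is the least singular value.
The Jacobian of $f$ is $J(x)\in\R^{n\times d}$, with rows $g_j(x)^\top=\nabla f_j(x)^\top$.

Fix a partition of $\{1,\dots,n\}$ into nonempty blocks $S_1,\dots,S_m$.
For a matrix or vector $M$ with $n$ rows, $M_{S_i}$ consists of the rows indexed by $S_i$.
The identity $\|Mv\|^2=\sum_i\|M_{S_i}v\|^2$ gives
\begin{equation}\label{eq:stack}
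\max_i\|M_{S_i}\|\le\|M\|\le\Big(\sum_{i=1}^m\|M_{S_i}\|^2\Big)^{1/2}.
\end{equation}

\subsection{Assumptions}

The hypotheses of~\cite{zhou} are as follows.

\begin{asm}\label{asm:lip}
For some $L_f>0$ and all $x,y\in\R^d$, we have $\|f(x)-f(y)\|\le L_f\|x-y\|$.
\end{asm}

\begin{asm}\label{asm:hol}
For some $\nu\in(0,1]$, some $\Hn>0$ and all $x,y\in\R^d$, we have $\|J(x)-J(y)\|\le\Hn\|x-y\|^\nu$.
\end{asm}

\begin{asm}\label{asm:root}
We have $n\ge d$, and there is a point $x^*$ with $f(x^*)=0$ and $\mu=\sigma_{\min}(J(x^*))>0$.
\end{asm}

We use Assumption~\ref{asm:lip} only to compare our initial condition with that of~\cite{zhou}. Throughout, we write
\[
p=1+\nu,\qquad q=\frac1{2p},\qquad R=\Big(\frac{\mu}{4\Hn\sqrt m}\Big)^{1/\nu}.
\]

\section{The Incremental Gauss--Newton Method}\label{sec:ign}

We describe the method of~\cite{zhou} for an arbitrary partition.
The \IGN{} method is the case $m=n$ and $S_i=\{i\}$.

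\subsection{The Algorithm}

At iteration $t$, the equations in block $S_i$ are linearized at a stored point $z_i^t$.
Together they form the linear system $A^tx=b^t$, where
\[
A^t_{S_i}=J(z_i^t)_{S_i}
\qquad\text{and}\qquad
b^t_{S_i}=\big(J(z_i^t)z_i^t-f(z_i^t)\big)_{S_i}.
\]
The next iterate is its least squares solution $(H^t)^{-1}u^t$, where
\begin{equation}\label{eq:Hu}
H^t=(A^t)^\top A^t\qquad\text{and}\qquad u^t=(A^t)^\top b^t.
\end{equation}
The new iterate then replaces one stored point $z_{i_t}^t$, chosen cyclically.

Both quantities in~\eqref{eq:Hu} are sums over rows, so they are updated by exchanging the terms of one block.
Let $U^t$ have the columns $-g_j(z_{i_t}^t)$ and $g_j(x^{t+1})$ for $j\in S_{i_t}$, and let $V^t$ be the same matrix without the minus signs. Then
\begin{equation}\label{eq:lowrank}
H^{t+1}=H^t+U^t(V^t)^\top .
\end{equation}
Algorithm~\ref{alg} tracks the inverse of $H^t$ by the Sherman--Morrison--Woodbury formula.
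The initial values of $z_i^0$ and $u^0$ are implicit in the theorems of~\cite{zhou}; we state the ones used in their proofs.

\begin{algorithm}[ht]
\caption{The method of~\cite{zhou} with blocks $S_1,\dots,S_m$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$
\State $z_1^0=\dots=z_m^0=x^0$,\quad $u^0=J(x^0)^\top(J(x^0)x^0-f(x^0))$,\quad $H^0=J(x^0)^\top J(x^0)$,\quad $G^0=(H^0)^{-1}$
\For{$t=0,1,\dots$}
\State $x^{t+1}=G^tu^t$ and $i_t=(t\bmod m)+1$
\State $z_{i_t}^{t+1}=x^{t+1}$, and $z_i^{t+1}=z_i^t$ for $i\ne i_t$
\State obtain $H^{t+1}$ and $u^{t+1}$ by exchanging the terms of block $S_{i_t}$ in~\eqref{eq:Hu}
\State $G^{t+1}=G^t-G^tU^t\big(I+(V^t)^\top G^tU^t\big)^{-1}(V^t)^\top G^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Convergence Analysis}

One step is controlled by the radius of any small ball around $x^*$ that contains the stored points.

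\begin{lem}\label{lem:step}
Let Assumptions~\ref{asm:hol} and~\ref{asm:root} hold, and suppose that $\|z_i^t-x^*\|\le\delta\le R$ for all $i$. Then
\[
H^t\succeq\frac{9\mu^2}{16}I
\qquad\text{and}\qquad
\|(H^t)^{-1}u^t-x^*\|\le\frac{q\,\delta^{p}}{R^\nu}.
\]
\end{lem}

Every stored point is replaced within $m$ iterations, so we look for a bound that undergoes the map $\rho\mapsto q\rho^p$ every $m$ steps.
Spreading each such decrease over $m$ equal factors gives
\begin{equation}\label{eq:rho}
\rho_t=q^{\alpha_t},\qquad\text{where}\quad
\alpha_t=\frac1m\sum_{s=0}^{t-1}p^{\lfloor s/m\rfloor}.
\end{equation}
This sequence decreases from $\rho_0=1$.
Splitting off the first $m$ terms of the sum shows that $\alpha_{t+m}=1+p\alpha_t$, that is,
\begin{equation}\label{eq:shift}
\rho_{t+m}=q\rho_t^{\,p}\qquad\text{for all }t\ge0.
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:hol} and~\ref{asm:root} hold, and let $\|x^0-x^*\|\le R$.
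Then Algorithm~\ref{alg} is well defined, and for all $t\ge0$ we have
\[
H^t\succeq\frac{9\mu^2}{16}I,\qquad
\sigma_{\min}\big(I+(V^t)^\top G^tU^t\big)>0,\qquad
\|x^t-x^*\|\le\rho_t\|x^0-x^*\|,
\]
and
\begin{equation}\label{eq:rate}
\rho_{t+1}\le c_m^{\,p^{\lfloor t/m\rfloor-1}}\rho_t,
\qquad\text{where}\quad c_m=1-\frac{1-q^p}{m}.
\end{equation}
\end{thm}

The constant $c_n$ is the constant $c$ of~\eqref{eq:target}.
Taking $m=n$ gives the main theorem of~\cite{zhou} and both of its corollaries, with the same starting value $r_0$ as in their proof.

\begin{cor}[Theorem 1 and Corollaries 1 and 2 of~\cite{zhou}]\label{cor:ign}
Let Assumptions~\ref{asm:lip}--\ref{asm:root} hold, and start \IGN{} at a point with
\[
\|x^0-x^*\|\le\Big(\frac{\mu^2}{4L_f\Hn n}\Big)^{1/\nu}.
\]
With $m=n$, put $r_t=\rho_t\max\{\|x^0-x^*\|,1\}$. Then for all $t\ge0$:
\begin{enumerate}
\item[(a)] $H^t\succeq(\mu^2/2)I$ and $\sigma_{\min}(I+(V^t)^\top G^tU^t)>0$;
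\item[(b)] $\|x^t-x^*\|\le r_t$ and $r_{t+1}\le c_m^{(1+\nu)^{\lfloor t/m\rfloor-1}}r_t$, where $c_m<1-1/(2m)$;
\item[(c)] $r_{t+m}\le q\,r_t^{1+\nu}$, which for $\nu=1$ is the quadratic rate $r_{t+m}\le r_t^2/4$.
\end{enumerate}
\end{cor}

\section{The Extension to Mini-Batch Methods}\label{sec:mb}

The mini-batch method \MBIGN{} with batch size $k$ is Algorithm~\ref{alg} with $m=\lceil n/k\rceil$ blocks, all of size $k$ except possibly the last.
Block sizes play no role in Theorem~\ref{thm:main}, so no second analysis is needed.

\begin{cor}[Theorem 2 and Corollary 3 of~\cite{zhou}]\label{cor:mb}
Let Assumptions~\ref{asm:lip}--\ref{asm:root} hold, let $m=\lceil n/k\rceil$, and start \MBIGN{} at a point with
\begin{equation}\label{eq:old}
\|x^0-x^*\|\le\Big(\frac{\mu^2}{4kL_f\Hn m}\Big)^{1/\nu}.
\end{equation}
Then statements (a)--(c) hold for all $t\ge0$, with this value of $m$ and $r_t=\rho_t\max\{\|x^0-x^*\|,1\}$.
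\end{cor}

\section{Related Work}\label{sec:related}

\begin{table}[ht]
\centering
\caption{Two analyses of the same algorithm. For \IGN, take $k=1$ and $m=n$. The last column is the base of the power in the rate~\eqref{eq:rate}; see~\eqref{eq:amgm}.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Analysis & Assumptions & Bound on $\|x^0-x^*\|^\nu$ & Majorizing sequence & Base\\
\midrule
Zhou et al.~\cite{zhou} & 1, 2, 3 & $\mu^2/(4kL_f\Hn m)$ & recurrence of order $m$ & $c_m$\\
This work & 2, 3 & $\mu/(4\Hn\sqrt m)$ & formula~\eqref{eq:rho} & $q^{p/m}\le c_m$\\
\bottomrule
\end{tabular}
\end{table}

The algorithms and the rates in Corollaries~\ref{cor:ign} and~\ref{cor:mb} are due to Zhou et al.~\cite{zhou}, whose proof is the only earlier one we know.
Table~\ref{tab} compares the conclusions.
Their analysis of \IGN{} uses thirteen lemmas, and the argument is repeated with three more for \MBIGN.
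We share with it the Taylor estimate and the idea of deducing that the update of $G^t$ is valid from the invertibility of $H^t$ and $H^{t+1}$.
Relation~\eqref{eq:shift} is the equality case of their Lemma~8, which is an intermediate step in their study of the recurrence.

The following parts of their argument are no longer needed:
the bounds on the Jacobian and the continuity estimates for Gram matrices;
the inductions showing that the auxiliary sequence is bounded and monotone;
the derivation of a linear rate and its repeated improvement to a superlinear one;
and the separate inductions for the first pass and for mini-batches.
Appendix~\ref{app:aux} shows that our one-step estimate also recovers their error bound in terms of the auxiliary sequence.

Explicit superlinear and $n$-step quadratic rates of this kind were obtained earlier by Rodomanov and Kropotov~\cite{rk} for the incremental Newton method, also from a recurrence over the last $n$ errors.
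Kovalev, Mishchenko and Richt\'arik~\cite{kmr} gave a short analysis of a randomized Newton method, in which an induction keeps all stored points in a fixed ball.
For single samples, their rate is linear in expectation.

The tools we use are classical.
Bounding a delayed iteration through its oldest information is standard for asynchronous methods~\cite{baudet,bt}.
Linear bounds that improve once per pass appear for incremental quasi-Newton methods in~\cite[Lemma~3]{mer} and~\cite[Lemma~4.3]{lll}.
Perturbing the Jacobian directly is usual in the local theory of the full Gauss--Newton method; see, for example,~\cite[Lemma~7]{goncalves}.
Our contribution is the observation that these tools, combined with formula~\eqref{eq:rho} and the AM--GM inequality, give the whole theorem of~\cite{zhou} with no loss in its constants.

\section{Conclusion}\label{sec:concl}

The superlinear rate of \IGN{} and \MBIGN{} is a Newton-type estimate applied once per pass and spread over the iterations of that pass.
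For \IGN, this view also enlarges the guaranteed radius of convergence by the factor $(\sqrt n\,L_f/\mu)^{1/\nu}$.
We have not determined whether the remaining factor $\sqrt m$ in $R$ can be reduced.

\begin{thebibliography}{10}

\bibitem{baudet}
G.~M. Baudet.
Asynchronous iterative methods for multiprocessors.
\emph{Journal of the ACM}, 25(2):226--244, 1978.

\bibitem{bertsekas}
D.~P. Bertsekas.
Incremental least squares methods and the extended Kalman filter.
\emph{SIAM Journal on Optimization}, 6(3):807--822, 1996.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Parallel and Distributed Computation: Numerical Methods}.
Prentice Hall, 1989.

\bibitem{goncalves}
M.~L.~N. Gon\c{c}alves.
Local convergence of inexact Gauss--Newton like methods for injective-overdetermined systems of equations under a majorant condition.
arXiv:1306.6937, 2013.

\bibitem{gop}
M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~Parrilo.
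A globally convergent incremental Newton method.
\emph{Mathematical Programming}, 151(1):283--313, 2015.

\bibitem{kmr}
D.~Kovalev, K.~Mishchenko, and P.~Richt\'arik.
Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates.
arXiv:1912.01597, 2019.

\bibitem{lll}
Z.~Liu, L.~Luo, and B.~K.~H. Low.
Incremental quasi-Newton methods with faster superlinear convergence rates.
In \emph{AAAI Conference on Artificial Intelligence}, 2024. arXiv:2402.02359.

\bibitem{mer}
A.~Mokhtari, M.~Eisen, and A.~Ribeiro.
IQN: An incremental quasi-Newton method with local superlinear convergence rate.
\emph{SIAM Journal on Optimization}, 28(2):1670--1698, 2018. arXiv:1702.00709.

\bibitem{rk}
A.~Rodomanov and D.~Kropotov.
A superlinearly-convergent proximal Newton-type method for the optimization of finite sums.
In \emph{International Conference on Machine Learning}, PMLR 48:2597--2605, 2016.

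\bibitem{zhou}
Z.~Zhou, Z.~Liu, C.~Liu, and L.~Luo.
Incremental Gauss--Newton methods with superlinear convergence rates.
arXiv:2407.03195, 2024.

\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:proof} proves all the results stated above.
Appendix~\ref{app:aux} is a supplement on which none of them depends.
We write $e_t=\|x^t-x^*\|$.

\section{The Convergence Analysis for \IGN{} and \MBIGN}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
We omit the superscript $t$.
By~\eqref{eq:stack} and Assumption~\ref{asm:hol}, each block of $A-J(x^*)$ has norm at most $\Hn\delta^\nu$, and so $\|A-J(x^*)\|\le\sqrt m\,\Hn\delta^\nu\le\mu/4$.
Hence $\|Ay\|\ge(3\mu/4)\|y\|$ for all $y$, which is the first claim.

Let $w=b-Ax^*$. Since $f(x^*)=0$, block $S_i$ of $w$ equals block $S_i$ of the vector
\[
J(z_i)(z_i-x^*)-f(z_i)=\int_0^1\big(J(z_i)-J(z_i+s(x^*-z_i))\big)(z_i-x^*)\,\mathrm{d}s.
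\]
The integrand has norm at most $\Hn s^\nu\|z_i-x^*\|^p$, so $\|w_{S_i}\|\le\Hn\|z_i-x^*\|^p/p$.

The error $v=H^{-1}u-x^*$ satisfies $A^\top Av=A^\top w$.
Thus $\|Av\|^2=(Av)^\top w$, and $\|Av\|\le\|w\|$ by the Cauchy--Schwarz inequality.
Using~\eqref{eq:stack} again, we obtain
\begin{equation}\label{eq:onestep}
\|v\|\le\frac{4}{3\mu}\|w\|
\le\frac{4\Hn}{3\mu p}\Big(\sum_{i=1}^m\|z_i-x^*\|^{2p}\Big)^{1/2}
\le\frac{4\Hn\sqrt m}{3\mu p}\,\delta^p
=\frac{\delta^p}{3pR^\nu}.
\end{equation}
The second claim follows because $1/(3p)\le q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Part I: the errors.}
We first consider the iteration $x^{t+1}=(H^t)^{-1}u^t$.
Suppose that $x^0,\dots,x^t$ are defined and that $e_s\le\rho_se_0$ for all $s\le t$, as is true for $t=0$.
Let $\tau=\max\{t+1-m,0\}$.
By the cyclic rule, every $z_i^t$ is one of $x^\tau,\dots,x^t$.
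Since $\rho_s$ decreases, Lemma~\ref{lem:step} applies with $\delta=\rho_\tau e_0\le R$.
It gives $H^t\succeq(9\mu^2/16)I$, so $x^{t+1}$ is defined. With~\eqref{eq:shift}, it also gives
\[
e_{t+1}\le q\rho_\tau^{\,p}\Big(\frac{e_0}{R}\Big)^{\nu}e_0\le\rho_{\tau+m}\,e_0\le\rho_{t+1}\,e_0 .
\]
This completes the induction.

\medskip\noindent
\textbf{Part II: the rate.}
Definition~\eqref{eq:rho} and the AM--GM inequality for the $m$ numbers $q^p,1,\dots,1$ give
\begin{equation}\label{eq:amgm}
\frac{\rho_{t+1}}{\rho_t}=\big(q^{p/m}\big)^{p^{\lfloor t/m\rfloor-1}}
\qquad\text{and}\qquad
q^{p/m}\le\frac{q^p+m-1}{m}=c_m .
\end{equation}
This proves~\eqref{eq:rate}.

\medskip\noindent
\textbf{Part III: the inverse.}
It remains to check that $G^t=(H^t)^{-1}$, so that Algorithm~\ref{alg} performs the iteration of Part~I.
This holds for $t=0$.
Assume it up to step $t$, write $G,U,V$ for $G^t,U^t,V^t$, and let $K=I+V^\top GU$.
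By~\eqref{eq:lowrank}, we have $H^{t+1}G=I+UV^\top G$, and hence $H^{t+1}GU=UK$.
If $Ky=0$, then $GUy=0$ because $H^{t+1}$ is invertible by Part~I, and so $y=Ky-V^\top GUy=0$.
Therefore $\sigma_{\min}(K)>0$, and
\[
H^{t+1}G^{t+1}=(I+UV^\top G)-UKK^{-1}V^\top G=I. \qedhere
\]
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:ign} and~\ref{cor:mb}}

\begin{proof}
Corollary~\ref{cor:ign} is the case $k=1$ of Corollary~\ref{cor:mb}.
Assumption~\ref{asm:lip} gives $\mu\le\|J(x^*)\|\le L_f$, so~\eqref{eq:old} implies
\begin{equation}\label{eq:small}
e_0^\nu\le\frac{\mu}{4\Hn m}\le R^\nu .
\end{equation}
Theorem~\ref{thm:main} now yields (a) and (b), since $9/16>1/2$ and $q^p<1/2$.
For (c), relation~\eqref{eq:shift} and $r_0\ge1$ give $r_{t+m}=q\,r_t^{\,p}/r_0^\nu\le q\,r_t^{\,p}$.
\end{proof}

\section{The Auxiliary Sequence of Zhou et al.}\label{app:aux}

The auxiliary sequence of~\cite{zhou} can be written as $a_t=1$ for $t\le0$ and
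\[
a_{t+1}=\frac qm\sum_{s=t+1-m}^{t}a_s^{\,p}\qquad\text{for }t\ge0.
\]
On the way to their theorems, they prove $e_t\le a_te_0$ under condition~\eqref{eq:old}.
This bound also follows from~\eqref{eq:onestep}.
Put $x^s=x^0$ for $s<0$, so that the points stored at time $t$ are $x^{t+1-m},\dots,x^t$ in some order.
The bound is trivial for indices $s\le0$.
If it holds for all $s\le t$, then~\eqref{eq:onestep}, the inequality $\|\cdot\|_2\le\|\cdot\|_1$ and~\eqref{eq:small} give
\[
e_{t+1}\le\frac{4\Hn}{3\mu p}\sum_{s=t+1-m}^{t}e_s^{\,p}
\le\frac{e_0}{3pm}\sum_{s=t+1-m}^{t}a_s^{\,p}\le a_{t+1}e_0 .
\]

\end{document}
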